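# Nearly Tight Approximation Bounds for Multi Product Uncapacitated Lot-Sizing with a Common Changeover Cost, and for Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

| Subject Category | Descriptive Phrase |
|---|---|
| 1. Programming, integer | Worst-case strength of valid inequalities |
| 2. Inventory/Production | Lot-sizing with one product per period |

## Abstract

We study uncapacitated lot-sizing on a machine that is set up for at most one product in each period. Costs are stationary, all products have the same changeover cost, stock is charged through its period of delivery, and the horizon begins with one demand-free period per product. For a horizon of T periods, we round a compact linear program to a schedule whose expected cost is O(log T log log T) times the value of the program. Under the Exponential Time Hypothesis, no polynomial algorithm achieves a factor of o(log T / log log T), even without setup and changeover costs. That special case is offline broadcast scheduling with the average response time objective. The best bounds we know of for it were Õ(log^{3/2} P) and Ω(log^{1/2−ε} P) for P pages. Our results show that the correct exponent is 1.

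---

Magnanti and Sastry (1992) observed that polyhedral work on lot-sizing had dealt mostly with a single product. Building on Magnanti and Vachani (1990), they derived inequalities that link several products on one machine, and noted that some of their facets also apply without capacities. Their work raises a quantitative question. How much of the gap left by single product inequalities can be closed by multi product inequalities that we are able to separate?

We answer this question, in the worst case and up to a factor of O((log log T)²), for the uncapacitated model described above.

* Single product inequalities, together with the machine constraint, leave a gap of O(log T log log T). A randomized algorithm attains this factor in expectation (Theorem 1).
* Under the Exponential Time Hypothesis (ETH), every polynomial algorithm, and every relaxation solvable in polynomial time, loses a factor of Ω(log T / log log T) (Theorem 2 and Corollary 2).
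* If the period of delivery is not charged, it is NP-hard to obtain even a factor of T^{1/7−ε} (Theorem 3).

We claim nothing about the all-or-nothing production policy that is the main subject of Magnanti and Sastry (1992).

Product cycling with changeover costs was studied by Karmarkar and Schrage (1985). Wolsey (1989) and Pochet and Wolsey (1994) developed strong uncapacitated formulations. When time is reversed and only holding costs remain, the multi product model becomes *broadcast scheduling*. A server transmits one page per period, and each transmission satisfies all waiting requests for that page.

Erlebach and Hall (2004) proved broadcast scheduling NP-hard. Bansal, Charikar, Khanna and Naor (2005) obtained a factor of O(√P), and Bansal, Coppersmith and Sviridenko (2008) obtained O(log² P / log log P). The closest earlier work is that of Bansal, Charikar, Krishnaswamy and Li (2014). They used the discrepancy of permutations to obtain a factor of Õ(log^{3/2} P), hardness of Ω(log^{1/2−ε} P), and an integrality gap of Ω(log P). We improve both their algorithm and their hardness bound.

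From these papers we take random offsets, blocks of logarithmic mass, the queueing of a tentative schedule, and the encoding of permutations by successive phases of requests. Our random walk is a variant of those of Lovett and Meka (2015) and Bansal (2019). Our recursive construction is in the spirit of Newman, Neiman and Nikolov (2012).

Two ideas are new. The algorithm tolerates rare large deviations and repairs them by deleting setups, with tighter control over the setups that are expensive to delete. The lower bound nests copies of an exact matching problem so that violations add up, while a solvable instance causes no overload at all.

Section 1 formulates the problem. Sections 2 through 4 develop the algorithm, and Section 5 proves the lower bounds.

## 1. Problem Formulation

There are P products and T periods. Product p has demand d_{pi} ≥ 0 in period i, holding cost h_p > 0 and setup cost s_p ≥ 0. Each changeover costs K ≥ 0. The variables w, I, y and z denote production, closing stock, setup and changeover, with I_{p0} = y_{p0} = 0. The Uncapacitated Scheduling Problem is

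$$\text{(USP)}\qquad \text{Minimize }\sum_{p,i}\{h_p(I_{pi}+d_{pi})+s_py_{pi}+Kz_{pi}\}$$

subject to

$$I_{p,i-1}+w_{pi}=d_{pi}+I_{pi},\qquad w_{pi}\le \Big(\sum_j d_{pj}\Big)y_{pi},$$

$$z_{pi}\ge y_{pi}-y_{p,i-1},\qquad \sum_p y_{pi}\le 1,\qquad w,I\ge0,\quad y,z \text{ binary}.$$

The quantity I_{pi} + d_{pi} is the stock on hand just before delivery. We assume that every product has some demand and that the first P periods have none. The problem is then always feasible.

**From now on we number the periods backward.** A positive demand for p in period r becomes a *request* of weight ω_{pr} = h_p d_{pr}, with r ≤ T − P. It is served by the first setup of p in a period t ≥ r. Its *response time* is t − r + 1. A schedule pays the total weighted response time, s_p for each setup of p, and K for each maximal run of consecutive setups of one product. Broadcast scheduling is the case s_p = K = 0.

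We may let a schedule run past period T. To shorten it, keep only the first setup of each product after period T − P, and move these setups forward into consecutive periods. No part of the cost increases.

Write y_p[r,t] = y_{pr} + … + y_{pt}, and similarly for other vectors. Let u_{prt} indicate that request (p,r) is still waiting after period t. With y_{p0} = 0, our relaxation is

$$\text{USP(L)}\qquad \text{Minimize }\sum_{(p,r)}\omega_{pr}\Big(1+\sum_{t=r}^{T}u_{prt}\Big)+\sum_{p,t}(s_py_{pt}+Kz_{pt})$$

subject to

$$u_{prt}+y_p[r,t]\ge1 \qquad\text{for all requests }(p,r)\text{ and }t\ge r \tag{1}$$

$$u_{prt}+y_{pr}+z_p[r+1,t]\ge1 \qquad\text{for all requests }(p,r)\text{ and }t\ge r \tag{2}$$

$$z_{pt}\ge y_{pt}-y_{p,t-1}\qquad\text{for all }p,t \tag{3}$$

$$\sum_p y_{pt}\le1\qquad\text{for all }t \tag{4}$$

$$u_{prT}=0,\qquad u,y,z\ge0. \tag{5}$$

Inequalities (1) and (2) are of the Wagner–Whitin type. Only (4) involves more than one product.

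Fix an optimal solution (u,y,z), and let L be its value. Let r_p be the period of the last request for p, and let Z_p = z_p[1,T]. Constraints (2), (3) and (5) give Z_p ≥ 1. Let ℓ be the least power of two that is at least log₂T.

## 2. Tentative schedules

### Thinning the fractional setups

A long fractional run pays little for changeovers, but it could turn into many isolated setups when rounded. We first remove the unnecessary part of such runs.

For each product p, divide the horizon into the maximal intervals on which ⌊4z_p[1,t]⌋ is constant. There are at most 5Z_p such *stages*. The longest initial part of a stage on which y_{pt} > 1/2 is an interval *owned* by p. The rest of the stage is a *thin* interval. Either part may be empty. By (4), no period has two owners.

Define ȳ ≤ y in two steps. In each thin interval of mass greater than 2, retain only the first unit and the last unit of mass. Then remove mass from the end of the horizon until ȳ_p[r_p,T] = 1. For v ≤ r_p, let

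$$g_p(v)=1+\sum_{t\ge v}(1-\bar y_p[v,t])^+ .$$

**Lemma 1.** *The second step is possible, and every request (p,r) satisfies g_p(r) ≤ 4(1 + Σ_t u_{prt}).*

**Proof.** The first step preserves min{1, mass} on every prefix and suffix of a thin interval. It therefore preserves min{1, y_p[r,t]}, unless r and t lie in one thin interval and t is not its last period. In particular, the mass of [r_p,T] remains at least 1.

In the exceptional case, let t₀ be the first period of the thin interval. By (3),

$$y_{pr}+z_p[r+1,t]\le y_{pt_0}+z_p[t_0+1,t]<3/4,$$

so u_{prt} > 1/4 by (2). The second step does not change min{1, mass of [r,t]} for r ≤ r_p. Hence (1 − ȳ_p[r,t])⁺ ≤ 4u_{prt} in every case. ∎

### Blocks and offsets

We now fix a product and omit its subscript from ȳ and g. We partition its horizon into *blocks*, the first of which starts in period 1.

Suppose a block starts in period b ≤ r_p. Let a be the first period with ȳ[b,a] ≥ 1. The next block starts in the first period b′ with a < b′ ≤ r_p and g(b′) ≤ b′ − a. If there is no such period, the current block extends to T. Thus every block has mass μ ≥ 1, and

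$$g(v)>v-a\qquad\text{for every period }v\le r_p\text{ of the block.} \tag{6}$$

For 0 < ξ ≤ μ, let τ(ξ) be the first period t with ȳ[b,t] ≥ ξ. An *offset* α ∈ (0,1] determines tentative setups, which we call *points*. Point i = 1, 2, … has *position* α + i − 1. It exists if this position is at most μ, and it then lies in period τ(α + i − 1). Since ȳ_t ≤ 1, the points of one offset lie in distinct periods.

If α is uniform, period t receives a point with probability ȳ_t. A subinterval [v,t] of the block receives none with probability (1 − ȳ[v,t])⁺.

**Lemma 2.** *Suppose the offsets are uniform, and those of consecutive blocks are independent. If every point were a setup, a request in period v would have expected response time at most 3g(v).*

**Proof.** If v is in the last block, the expectation is g(v). Otherwise let b′ start the next block, and put π = (1 − ȳ[v,b′−1])⁺. The next block has mass at least 1, so by independence the expectation is at most g(v) + πg(b′). By the choice of b′ and (6),

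$$g(b')\le b'-a\le (b'-v)+g(v).$$

The definition of g gives π(b′ − v) ≤ g(v), and the result follows. ∎

### The cost of deleting a point

Let k = ⌊μ⌋. Points 1, …, k always exist, and point k + 1 may exist. Put e₀ = 1 and e_i = τ(i) − a + 1 for 1 ≤ i ≤ k. This sequence is nondecreasing, with e₁ = 1 and e_k ≤ T.

We give each index i a *class* c_i ∈ {1, 2, 4, …, ℓ}, which does not depend on the offset.

* The indices 1, k and k + 1 are *protected*, and have class ℓ.
* For 1 < i < k, c_i is the least class that is at least log₂(e_{i+1}/e_{i−2}).

The class measures the harm done by deleting a point. The next lemma shows that a block cannot have many points of high class.

**Lemma 3.**

*(i) We have k ≤ 2ℓ + 2 and Σ_i c_i ≤ 11ℓ.*

*(ii) Let a request lie in period v of the block, and let i be the first point at or after v. Suppose points i, …, j are deleted, where 1 < i ≤ j < k, and point j + 1 is retained. Then the response time increases by at most 2^{c_i+…+c_j} g(v).*

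**Proof.** (i) Let 1 ≤ i ≤ k − 2 and v = τ(i) + 1. Since ȳ[b,τ(i)] < i + 1, the interval [v, τ(i+2)] has mass greater than 1. Hence v ≤ r_p and g(v) ≤ e_{i+2} − e_i. By (6), g(v) > e_i. Thus e_{i+2} > 2e_i, which gives k ≤ 2ℓ + 2.

An unprotected index satisfies c_i ≤ 1 + 2log₂(e_{i+1}/e_{i−2}). These logarithms telescope to at most 3ℓ. The unprotected indices therefore contribute at most 2ℓ + 6ℓ, and the protected ones at most 3ℓ.

(ii) If i ≥ 3, then v > τ(i−2), so (6) gives g(v) ≥ e_{i−2}. This inequality also holds for i = 2. Point i is no earlier than a, and point j + 1 is no later than τ(j+1). The increase is therefore at most

$$e_{j+1}\le e_{i-2}\prod_{q=i}^{j}\frac{e_{q+1}}{e_{q-2}}\le 2^{c_i+\dots+c_j}g(v). \qquad ∎$$

## 3. Choosing the offsets

The offsets of a block fall into subintervals of (0,1], on each of which the points lie in the same periods. Choose one representative from each subinterval and call it an *option*. Let x assign to each option the length of its subinterval. The values of x sum to 1 in each block.

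Number the blocks of each product consecutively. We process the odd blocks of all products together, and independently the even blocks of all products. This supplies the independence needed in Lemma 2.

Fix a parity. For each class c, form a *list* with one entry for every class c point of every option. Order the entries by period, then by product, then by position. There are at most 2PT options, each with at most T points, so all lists together have at most T⁴ entries.

From any one block, a prefix of the list contains exactly the class c points whose positions are at most some threshold. Two offsets differ by less than 1, and classes depend only on indices. So the numbers of entries of two options of one block in a prefix differ by at most 1. Consequently,

$$\text{in a contiguous part of a list, the entry counts of two options of one block differ by at most 2.} \tag{7}$$

Given a vector indexed by options, we assign to each entry the value of its option.

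We use the inequality of Freedman (1975). Suppose a martingale starts at zero and has increments bounded by R in absolute value. Then the probability that it reaches absolute value λ while the sum of its conditional variances is at most σ² is at most 2exp(−λ²/(2σ² + 2Rλ)).

**Lemma 4.** *Let x⁰ be a rational vector with components in [0,1], indexed by the options of one parity, whose sum on each block is an integer. In expected polynomial time we can sample a 0–1 vector X with the same block sums and with E X = x⁰. There is a recognizable event 𝒢, of probability at least 1 − 3T⁻⁶, with the following properties. If S is the sum of X − x⁰ over a prefix of the class c list, then*

$$|S|\le160\,\ell\sqrt{\ell/c}\quad\text{on }\mathcal G, \tag{8}$$

$$\Pr[\mathcal G\text{ and }|S|\ge\lambda]\le2\exp\{-c(\lambda/50\ell)^2\}\quad\text{for all }\lambda\ge0. \tag{9}$$

**Proof.** We move a vector ξ from x⁰ to a vertex of the unit cube. At any step, call the fractional coordinates *active*, and let m be their number.

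*The subspace.* Cut the active entries of the class c list into consecutive groups of G_c = 44ℓ/c entries, possibly leaving an incomplete group at the end. Consider the directions on the active coordinates whose sum is zero on every block and every complete group.

A block with an active option has at least two, so blocks impose at most m/2 equations. By Lemma 3(i), groups impose at most 11ℓm/(44ℓ) = m/4. The orthogonal projection Π onto this subspace therefore has trace at least m/4. We recompute the groups and Π at every step.

*The step.* Let d_i be column i of Π, and let γ = T⁻⁸. Let δ_i⁺ and δ_i⁻ be the largest numbers at most γ for which ξ + δ_i⁺d_i and ξ − δ_i⁻d_i lie in the cube. Both are positive. Put

$$\theta=\Big(\sum_i\frac1{\delta_i^+\delta_i^-}\Big)^{-1}\le 1.$$

Choose i with probability θ/(δ_i⁺δ_i⁻). Move by δ_i⁺d_i with probability δ_i⁻/(δ_i⁺ + δ_i⁻), and by −δ_i⁻d_i otherwise. The move has mean zero and covariance θΠ. We call θ the *duration* of the step.

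*Total duration.* Let Φ = Σ ξ_i(1 − ξ_i), so that Φ ≤ m/4. A step decreases Φ in expectation by θ·trace(Π) ≥ θm/4. This has two consequences.

* From any state, the expected remaining duration is at most 4Φ.
* If Θ is the duration so far, Φe^Θ is a nonnegative supermartingale.

Stop when Θ first reaches 10ℓ, or when the walk ends. At that time Θ ≤ 10ℓ + 1 and E[4Φ] ≤ T⁴e^{−10ℓ} ≤ T⁻⁶. By Markov's inequality, the total duration exceeds 10ℓ + 2, and hence 12ℓ, with probability at most T⁻⁶.

*Running time.* If all δ_i^± equal γ, the step has duration γ²/m. Otherwise the index minimizing δ_i⁺δ_i⁻ is chosen with probability at least 1/m. Its shorter move is then made with probability at least 1/2, and makes a coordinate integral.

Thus the expected number of remaining steps is polynomial from every state, so the number of steps has a geometric tail on a polynomial scale. Each step multiplies a common denominator of ξ by an integer of polynomial length. The expected running time is therefore polynomial. The final vector X has the required block sums and mean.

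*Deviations.* Fix a prefix of the class c list. Its complete groups contribute nothing to a move. Only fewer than G_c consecutive active entries remain. For each active option, count its entries among these, and subtract the least such count among the active options of its block. The subtraction has no effect on the change in the prefix sum, because block sums are preserved.

By (7), the resulting coefficients lie in {0,1,2}. They sum to at most G_c, so their squared norm is at most 2G_c. The step therefore has conditional variance at most 2θG_c.

If the total duration is at most 12ℓ, the variances sum to at most 1056ℓ²/c. Each increment is at most γT⁴ = T⁻⁴ in absolute value, and we need consider only λ ≤ T⁴. Freedman's inequality now gives the bound in (9), jointly with the event that the duration is at most 12ℓ.

Let 𝒢 be the event that the duration is at most 12ℓ and (8) holds for all prefixes. It fails with probability at most T⁻⁶ + 2T⁴e^{−10ℓ} ≤ 3T⁻⁶. ∎

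We apply Lemma 4 twice for each parity.

**First pass.** Round the fractional part of ℓx, add ⌊ℓx⌋, and divide by ℓ. The resulting vector x′ has mean x and block sums 1. It is positive on at most ℓ options of each block. On the event 𝒢 of this pass, every prefix sum of x′ − x is at most 160√ℓ in absolute value.

**Second pass.** Round x′ to X. This selects one option in each block, and E X = x.

The first pass is needed because the selected option may be correlated with the deviations. It allows us to take a union bound over all options that remain possible.

## 4. Removing the overload

Assume for now that the events 𝒢 of all four passes occur. Bound (8) still allows overloads of order ℓ^{3/2}. We reduce them by deleting points wherever the deviation is unusually large.

Put B = 400ℓ and

$$\psi(\xi)=\int_0^\xi\min\{1,B^2/\eta^2\}\,d\eta .$$

This function is increasing and 1-Lipschitz, and |ψ| < 2B. In a list, let S_j be the sum of X − x′ over the first j entries. If entry j belongs to a selected option, give it the fraction

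$$f_j=\psi(S_{j-1}+1)-\psi(S_{j-1}).$$

Otherwise put f_j = 0. A selected point satisfies

$$\min\{1,\;B^2/(|S_{j-1}|+1)^2\}\le f_j\le1. \tag{10}$$

By (8), every selected point of class ℓ has f_j = 1.

We round these fractions to 0 or 1, and retain the points rounded to 1. Consider two families of sets of selected points:

* the prefixes of all selected points, arranged in order of period;
* the prefixes of the selected points within each block.

Each family is laminar. The incidence matrix of the union of two laminar families is totally unimodular (see Schrijver (2003), Chapter 41). We can therefore round in polynomial time so that every coordinate, and the sum over each of these sets, goes to its floor or ceiling. All protected points are retained. The sum over an interval of periods, or over consecutive points of a block, changes by less than 2.

**Lemma 5.** *There is an integer Δ = O(ℓ log 2ℓ) such that every interval J of periods contains at most |J| + Δ retained points.*

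**Proof.** Since ψ is 1-Lipschitz, every entry j, selected or not, satisfies

$$f_j\le x'_j+\psi(S_j)-\psi(S_{j-1}).$$

The entries of a list that lie in J are contiguous. Summing over them, and using the bound from the first pass, gives

$$\sum f_j\le\sum x'_j+4B\le\sum x_j+320\sqrt\ell+4B .$$

There are 2(1 + log₂ℓ) lists. Over all of them, the values x_j in J sum to Σ_p Σ_{t∈J} ȳ_{pt}, which is at most |J|. The final rounding adds less than 2. ∎

**Lemma 6.** *For a request (p,v), let A be the increase in response time caused by deletions, with A = 0 if one of the four events fails. Then E A ≤ 16ℓ g_p(v).*

**Proof.** If the block of v has no point at or after v, the request is served by the first point of the next block. That point is protected, so A = 0. We therefore need consider only the block of v.

Condition on the first pass for its parity, and let 𝒢 be the event of the second pass. At most ℓ options of the block remain possible. Together they have at most ℓ(2ℓ + 3) ≤ 5ℓ² entries. For each of these entries, let c be its class and S the deviation of the prefix just before it. Let M be the maximum, over these entries, of c(|S| + 1)²/B².

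A deleted point has f < 1, so (10) gives f ≥ c/M. The fractions of consecutive deleted points sum to less than 2. Their classes therefore sum to less than 2M, and Lemma 3(ii) gives

$$A\le4^M g_p(v).$$

For one entry put U = c(S/50ℓ)². By (9), Pr[𝒢 and U ≥ λ] ≤ 2e^{−λ}, and hence E[1_𝒢 e^{U/2}] ≤ 3. Also c(|S| + 1)²/B² ≤ U/32 + 1. Consequently

$$E[1_{\mathcal G}16^M]\le16\sum_{\text{entries}}E[1_{\mathcal G}e^{U/2}]\le240\ell^2 .$$

The Cauchy–Schwarz inequality gives E[1_𝒢 4^M] ≤ 16ℓ. ∎

**Theorem 1.** *For problem USP of Section 1, a randomized algorithm runs in expected polynomial time and returns a feasible schedule of expected cost O(log T log log T)·L.*

**Proof.** If one of the four events fails, set up each product once in the last P periods. This costs at most TL and occurs with probability at most 12T⁻⁶.

Otherwise, place the retained points in a first-in first-out queue, each arriving in its own period. Execute one in every period in which the queue is nonempty. Applying Lemma 5 from the start of a busy period shows that no point waits more than Δ periods. Next, give every empty owned period to its owner. Finally, shorten the schedule as in Section 1. We bound the three costs before this last step.

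*Response times.* By Lemmas 2 and 6, request (p,v) contributes at most ω_{pv}(3 + 16ℓ + Δ)g_p(v) in expectation. By Lemma 1, the total is O(Δ)L.

*Setups.* The expected number of selected points of p is at most y_p[1,T]. The number of periods owned by p is at most 2y_p[1,T]. The expected setup cost is at most 3L.

*Changeovers.* Call a setup *foreign* if its product does not own its period. No owned period is empty. Hence every run begins at a foreign setup, just after a foreign setup, or at the start of an owned interval.

A foreign setup of p comes from a point in a thin interval of p, or from a point in the last Δ periods of an interval owned by p. Each stage thus accounts for at most 2 + Δ foreign setups in expectation. The expected number of runs is at most (2Δ + 5)·5Σ_p Z_p, and their cost is O(Δ)L. ∎

For broadcast scheduling we can remove the dependence on the horizon.

**Corollary 1.** *Broadcast scheduling with P pages and arbitrary request weights has a randomized approximation algorithm with expected factor O(log P log log P).*

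**Proof.** Cut time into windows of 2P² periods, with a uniformly random shift. Apply Theorem 1 separately to the requests of each window, allowing P additional periods at its end. The optimal costs of these subproblems sum to at most the overall optimum.

In the first 2P periods of each window's schedule, keep only the last transmission of each page. Move these transmissions as late as possible within the 2P periods, preserving their order. This frees the first P periods for the preceding window.

Only requests that arrive in these 2P periods are delayed, each by at most 2P. A given request arrives there with probability 1/P. Its expected response time increases by at most 2. ∎

## 5. Limits on algorithms and on multi product inequalities

Throughout this section s_p = K = 0. We reduce from three-dimensional matching, which is NP-complete (Karp (1972)). An instance has disjoint sets A₁, A₂, A₃, each of k elements, and N triples with one element from each set. A perfect matching is a set of triples covering every element exactly once. We may assume that every element occurs in a triple. By duplicating triples, we may then assume that each element e occurs in deg(e) ≥ 2 of them.

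### A sequence in which violations add up

We start with one copy of the instance. Introduce a *main product* j, with a binary value x_j, for each triple. For an element e ∈ A_i, define two *cells*, each containing the products whose triples contain e.

| Cell | Phase | Capacity | Load |
|---|---|---|---|
| odd | 2i − 1 | 1 | Σ x_j |
| even | 2i | deg(e) − 1 | Σ (1 − x_j) |

The *excess* of a cell is its load minus its capacity. The two cells of e have opposite excesses. If e ∈ A₁, call the even cell its *closing* cell. If e ∈ A₂ ∪ A₃, the odd cell is closing. The other cell is its *opening* cell.

We now define sequences of cells recursively. The sequence 𝒮₀ is empty. To form 𝒮_D, take a new copy of the N products. For each element e in turn, write

$$\text{the opening cell of }e,\qquad\text{a new copy of }\mathcal S_{D-1},\qquad\text{the closing cell of }e.$$

Every product belongs to exactly one cell of each of the six phases.

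**Lemma 7.** *If there is a perfect matching, some x gives every cell of 𝒮_D excess zero. If there is none, then for every x some suffix of 𝒮_D has total excess at least D.*

**Proof.** For the first claim, use the matching in every copy.

Suppose there is no perfect matching. If no closing cell of the outermost copy had positive excess, the triples with x_j = 1 would cover each element of A₁ at least once, and each element of A₂ ∪ A₃ at most once. They would form a perfect matching. So the closing cell of some element e has excess at least 1.

By induction, the copy of 𝒮_{D−1} just before that cell has a suffix of excess at least D − 1. Extend this suffix to the end of 𝒮_D. We add the closing cell of e, followed by cells whose excesses cancel in pairs. ∎

### The scheduling instance

Let n be the number of main products in 𝒮_D, so that n ≤ N(3k)^D. Let ν = nk/N, and choose an integer W ≥ n. The horizon consists of

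$$\text{phase }1,\ \text{wall }1,\ \text{phase }2,\ \text{wall }2,\ \dots,\ \text{phase }7,\ \text{wall }7,$$

followed by P periods without requests.

* For q ≤ 6, phase q contains the cells of that phase in their order in 𝒮_D. Each cell occupies as many periods as its capacity. In its first period, each of its products receives a request of weight W^{−(q+1)}.
* Phase 7 has ν periods and no requests.
* Wall q has W^q periods. In each of them a new product, used nowhere else, receives a request of weight W^{−q}.

Odd phases have ν periods and even phases have n − ν. Both T and P are Θ(W⁷). The total request weight is at most 8.

Define the *waiting cost* of a schedule as its cost minus the total request weight. It is the sum, over periods, of the weight still waiting at the end of the period.

**Lemma 8.** *If there is a perfect matching, some schedule has waiting cost at most 18n/W. If there is none, every schedule has waiting cost at least D/78.*

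**Proof.** Suppose there is a perfect matching, and take x from Lemma 7. Serve each wall request immediately. Set up products with x_j = 1 in their odd cells and in phase 7. Set up the other main products in their even cells. The capacities are met exactly.

A request of phase q is served in phase q or q + 1, after waiting at most W^q + 2n ≤ 3W^q periods. Each of the six phases with requests therefore contributes at most 3n/W.

Now suppose there is no perfect matching, and consider a schedule with waiting cost C. By averaging, wall q contains a period m_q after which the waiting weight is at most C/W^q. Thus at most C requests of weight at least W^{−q} are waiting after m_q. In particular, for t ≤ m_q, all but at most C of the wall requests arriving in [t,m_q] are served in that interval. Hence

$$\#\{\text{setups of main products in }[t,m_q]\}\le\#\{\text{phase periods in }[t,m_q]\}+C. \tag{11}$$

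Put m₀ = 0, and let b_{jq} count the setups of main product j in (m_{q−1}, m_q]. Call j *regular* if, for each q ≤ 6, its phase q request is served by m_{q+1} and b_{jq} + b_{j,q+1} = 1.

Fix q ≤ 6. At most C phase q requests remain after m_{q+1}. All other main products have b_{jq} + b_{j,q+1} ≥ 1. By (11), these sums total at most n + 2C, so at most 3C of them exceed 1. Over the six values of q, at most 24C products are irregular.

Set x_j = b_{j1} for regular products and x_j = 0 for the others. For a regular product, b_{jq} equals x_j when q is odd and 1 − x_j when q is even. If b_{jq} = 1 and q ≤ 6, that setup must serve the phase q request. It therefore occurs no earlier than the start of the product's cell.

Take a suffix of excess at least D, as given by Lemma 7. In each phase q ≤ 6, its cells occupy a final segment of the phase, possibly empty. Apply (11) from the start of this segment. The load that regular products place on these cells exceeds their total capacity by at most C. Each irregular product contributes at most 3 to the load over all phases. Therefore

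$$D\le6C+3\cdot24C=78C. \qquad ∎$$

**Theorem 2.** *The following hold for USP even when s_p = K = 0. They also hold for broadcast scheduling, with the number of pages in place of T.*

*(i) Approximation within any constant factor is NP-hard.*

*(ii) For every ε > 0, no polynomial algorithm has factor (log T)^{1−ε}, unless every problem in NP can be solved in quasi-polynomial time.*

*(iii) Under ETH, there is a constant c > 0 such that no polynomial algorithm has factor c·log T / log log T.*

**Proof.** Take W = n. By Lemma 8, the optimum is at most 26 if there is a perfect matching, and at least D/78 otherwise. The construction takes time N^{O(D)}, and log T = O(D log N).

For (i), take D to be a large constant.

For (ii), take D = ⌈log N⌉^a for a constant integer a > 1/ε. The construction is quasi-polynomial, and D = Ω((log T)^{a/(a+1)}).

For (iii), ETH states that 3-SAT with m variables requires time 2^{Ω(m)}. Since three-dimensional matching is NP-complete, there is then an η > 0 for which it has no algorithm with running time 2^{O(N^η)}. Take D = ⌈N^{η/2}⌉. Then log T = O(D log D), so D = Ω(log T / log log T). Any polynomial in T is 2^{O(N^η)}, and the claim follows.

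Finally, P = Θ(T) in these instances. ∎

**Remark.** Multiplying the weights by W⁷ makes them polynomially bounded integers. The theorem therefore holds with h_p = 1 and integer demands, and for unweighted broadcast requests. It extends to randomized algorithms under the randomized forms of the hypotheses.

**Corollary 2.** *Assume ETH. Strengthen USP(L) by any valid inequalities and auxiliary variables, provided that the value of the resulting relaxation can be computed in polynomial time. Its worst-case integrality gap is not o(log T / log log T).*

**Proof.** With a smaller gap, the value of the relaxation would distinguish the two cases in the proof of Theorem 2(iii). ∎

**Example 1.** Take k = 2 and the triples (0,0,0), (0,1,1), (1,0,1) and (1,1,0). There is no perfect matching, and every cell has two products and one period. Give each product half of each of its cells, and half a period in phase 7. Serve the wall requests immediately. With W = n, this solution of USP(L) costs at most 26, while every schedule costs at least D/78 = Ω(log T). This recovers the unconditional gap of Bansal, Charikar, Krishnaswamy and Li (2014).

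The same construction explains why we charge for the period of delivery.

**Theorem 3.** *Replace the holding term h_p(I_{pi} + d_{pi}) in USP by h_p I_{pi}. For every ε > 0, approximation within T^{1/7−ε} is then NP-hard, even when s_p = K = 0.*

**Proof.** The objective is now the waiting cost. Take D = 1, so that n = N, and take W = N^a for a constant integer a. Lemma 8 gives a gap of Ω(W/N) = Ω(T^{(1−1/a)/7}). Choose a sufficiently large. ∎

## 6. Future Directions

The integrality gap of USP(L) lies between Ω(log T) and O(log T log log T). The additional factor comes from summing over the classes in Lemma 5. We do not know whether it is necessary.

Theorem 1 uses the common changeover cost when it charges the interruption of one product's run to a setup of another. Product-dependent positive costs can be raised to their maximum, but this loses the ratio of the largest to the smallest. Multi product inequalities may be useful in avoiding that loss.

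Our lower bounds also apply to continuous production with a capacity limit, since the limit can be chosen not to bind. Whether Theorem 1 extends to binding capacities remains open.
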